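# A short proof of the consistency of the KOO method for Gaussian conditional independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamada, Sakurai and Fujikoshi (2024) proved two high-dimensional consistency theorems for the knock-one-out (KOO) selection of nonzero partial correlations. Their setting is a $p$-variate normal sample of size $n+1$, with the nonzero partial correlations bounded away from zero. We prove both theorems from a single tail estimate for the central Student distribution. For each pair of variables, we regress each on the other. The two regressions multiply the partial correlation by reciprocal factors, so one of them does not shrink it. As a result, missed pairs need no probability estimate of their own. The proof covers the penalty $\log n$ when $(\log p)/\log n\to\ell<1/4$, and the penalty $\{4n/(n-p)\}\log n$ when $(n-p)/\log n\to\infty$. These ranges contain the original ones.

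*AMS 2000 Subject Classification*: primary 62H20; secondary 62H12

*Key Words and Phrases*: Covariance selection, High-dimensional consistency, Knock-one-out method, Partial correlations, Student distribution.

*Abbreviated title*: A Short Proof of KOO Consistency

# 1. Introduction

Let $X_1,\ldots,X_p$, $p\ge2$, be jointly normal with a positive definite covariance matrix. Write $\rho_{ij}$ for the correlation of $X_i$ and $X_j$ conditional on the other $p-2$ variables. Covariance selection (Dempster, 1972) asks for the set

$$
J_*=\{\{i,j\}\mid i\ne j,\ \rho_{ij}\neq0\},
$$

here on the basis of $n+1$ independent observations with unknown mean and covariance matrix.

The KOO method goes back to Zhao et al. (1986) and Nishii et al. (1988). In the present problem, it keeps a pair when deleting that pair from the full model increases an information criterion with penalty $d$ per parameter. The method is consistent if it returns $J_*$ with probability tending to one. Fujikoshi et al. (2022) treated $d=\sqrt n$. Yamada et al. (2024) treated the BIC penalty $d=\log n$ in the following framework.

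A1: $n,p\to\infty$ with $n-p>11$, $n>p^{4p/(n-p+1)}$, $p/n\to0$ and $(\log p)/\log n\to\ell\in[0,1/4)$.

They also introduced the modified penalty $d=\{4n/(n-p)\}\log n$ for a wider framework.

A2: $n,p\to\infty$ with $n-p>11$, and either

- $p/n\to0$ and $(\log p)/\log n\to\ell\in[0,1)$, or
- $p/n\to c\in(0,1)$.

In both cases they proved consistency when the nonzero $\rho_{ij}$ are bounded away from zero. Their proof represents the selection statistic by a chi-square ratio with random noncentrality, and then treats the two kinds of error separately. False inclusions are bounded by a truncation, a normal tail estimate and Bernstein's inequality. False exclusions are bounded through a sixth moment of the noncentral ratio (their Lemma A1, whose proof is omitted there). We know of no other proof of these two theorems.

Several related works supply the background for our argument. Drton and Perlman (2004, 2007) select Gaussian graphs by simultaneous confidence intervals and multiple tests, and we adopt that point of view. Kalisch and Bühlmann (2007) bound both kinds of error for the PC-algorithm by a concentration inequality. It is derived from the non-null density of the sample correlation, and assumes that the partial correlations stay away from $\pm1$. The decomposition in Lemma A.1 below is the classical one for Student's test of a regression slope. Applied in one direction, it gives the representation of the sample correlation in Ruben (1966), whose squared form is Theorem A1 of Yamada et al. (2024). It is also classical that the two opposite regression slopes have product $\rho_{ij}^2$. Misra et al. (2020) use this fact to build a selection rule.

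Our contribution is the observation that the two opposite Student pivots together control both errors of the KOO rule. The estimate that rules out false inclusions then rules out false exclusions too, by the triangle inequality. No noncentral distribution, moment calculation or concentration bound for sample variances is needed.

Section 2 defines the rule and states the two theorems, together with a finite-sample bound that implies them. Section 3 compares this bound with published simulations, and Section 4 concludes. All proofs are in the Appendix.

# 2. KOO method

## 2.1. Explicit form of KOO statistic

Let $n>p$, and let $\boldsymbol x_1,\ldots,\boldsymbol x_p\in\mathbb R^{n+1}$ be the columns of the data matrix. These columns and the vector $\boldsymbol 1$ of ones are almost surely linearly independent. For $i\ne j$, let $\mathbf P_{ij}=\mathbf P_{ji}$ be the orthogonal projection onto

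$$
V_{ij}=\operatorname{span}\{\boldsymbol 1,\ \boldsymbol x_l\ (l\ne i,j)\}^{\perp},\qquad \dim V_{ij}=n-p+2 .
$$

The sample partial correlation $r_{ij}=r_{ji}\in(-1,1)$ is the cosine of the angle between $\mathbf P_{ij}\boldsymbol x_i$ and $\mathbf P_{ij}\boldsymbol x_j$. For $d>0$, the KOO rule of Yamada et al. (2024, equation (2.4)) is

$$
\widehat J_d=\{\{i,j\}\mid i\ne j,\ -n\log(1-r_{ij}^2)-d>0\}.
$$

Equivalently,

$$
\{i,j\}\in\widehat J_d\iff\frac{|r_{ij}|}{\sqrt{1-r_{ij}^2}}>\sqrt{e^{d/n}-1}. \tag{2.1}
$$

## 2.2. Consistencies of KOO methods based on BIC

The population may change with $(n,p)$, subject to the following condition.

A3: There is a constant $\delta>0$, independent of $n$ and $p$, such that $\rho_{ij}^2\ge\delta$ for all $\{i,j\}\in J_*$.

The next two statements are the main results of Yamada et al. (2024).

**Theorem 2.1.** *If* A1 *and* A3 *hold, then* $\Pr(\widehat J_{\log n}=J_*)\to1$.

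**Theorem 2.2.** *If* A2 *and* A3 *hold, then* $\Pr(\widehat J_{\{4n/(n-p)\}\log n}=J_*)\to1$.

We obtain each of them by substituting its penalty into one inequality.

**Theorem 2.3.** *Let $p\ge2$, $n-p\ge4$ and $d>0$, and put $\lambda=(n-p)d/n$. If*

$$
\rho_{ij}^2>4(e^{d/n}-1)\quad\text{for all }\{i,j\}\in J_*, \tag{2.2}
$$

*then*

$$
\Pr(\widehat J_d\ne J_*)\le p(p-1)\frac{e^{-\lambda/2}}{\sqrt\lambda}. \tag{2.3}
$$

As in the original theorems, the size of $J_*$ is unrestricted. The substitutions use less than A1 and A2. For $n\to\infty$ and under A3, Theorem 2.1 needs only $(\log p)/\log n\to\ell<1/4$, and Theorem 2.2 needs only $(n-p)/\log n\to\infty$.

# 3. Numerical Illustration

In the sparse design simulated by Yamada et al. (2024, Table 2), every nonzero partial correlation equals $1/2$. Table 1 sets their reported success rates for the modified penalty at $n=2000$ beside the guarantee of Theorem 2.3. No new simulation was run. In the last row, condition (2.2) narrowly fails.

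Table 1: Probability of selecting $J_*$ when $n=2000$.

| $p$ | Right side of (2.2) | Lower bound from (2.3) | Reported rate |
|---|---|---|---|
| 666 | 0.092 | 0.979 | 0.99 |
| 1000 | 0.123 | 0.954 | 0.98 |
| 1200 | 0.155 | 0.934 | 0.98 |
| 1500 | 0.251 | not applicable | 0.96 |

# 4. Discussion and conclusions

When $\rho_{ij}=0$, the rule (2.1) is a two-sided Student test, so bounding its chance of a false inclusion means bounding a Student tail. Our proof makes no other distributional estimate. Under (2.2), the KOO method is correct whenever $p(p-1)$ ordinary confidence intervals for regression slopes all cover their targets.

Normality and the restriction $p<n$ are used for the exact distribution of the pivots. The argument makes no claim beyond that setting.

# A Proofs of Theorems 2.1–2.3

We use the standard facts on conditional distributions and orthogonal transformations of normal vectors. We also use Student's density in the following form: if $Z\sim\mathrm N(0,1)$ and $\chi^2_{k+1}$ are independent, then $Z/\sqrt{\chi^2_{k+1}}$ has density $c_k(1+y^2)^{-(k+2)/2}$ on $\mathbb R$, where $c_k$ is the normalizing constant.

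## A.1. Preliminary Results

**Lemma A.1.** *Let $k=n-p\ge4$. There are positive random variables $a_{ij}$, $i\ne j$, with $a_{ij}a_{ji}=1$, such that*

$$
Y_{ij}=\frac{r_{ij}-a_{ij}\rho_{ij}}{\sqrt{1-r_{ij}^2}}
$$

*satisfies, whatever the value of $\rho_{ij}$,*

$$
\Pr(|Y_{ij}|>t)\le\frac{(1+t^2)^{-k/2}}{t\sqrt k}\qquad(t>0). \tag{A.1}
$$

**Proof.** Write $r=r_{ij}$ and $\rho=\rho_{ij}$. Let $\tau_i$ and $\tau_j$ be the standard deviations of $X_i$ and $X_j$ conditional on the other $p-2$ variables. Put

$$
\boldsymbol u=\mathbf P_{ij}\boldsymbol x_i/\tau_i,\qquad
\boldsymbol v=\mathbf P_{ij}\boldsymbol x_j/\tau_j,\qquad
a_{ij}=\|\boldsymbol v\|/\|\boldsymbol u\|.
$$

Exchanging $i$ and $j$ exchanges $\boldsymbol u$ and $\boldsymbol v$, so $a_{ij}a_{ji}=1$.

Condition on the columns $\boldsymbol x_l$, $l\ne i,j$. The conditional means of $\boldsymbol x_i$ and $\boldsymbol x_j$ are linear combinations of these columns and $\boldsymbol 1$, so $\mathbf P_{ij}$ annihilates them. In an orthonormal basis of $V_{ij}$, the coordinates of $(\boldsymbol u,\boldsymbol v)$ are therefore $k+2$ independent centered normal pairs with unit variances and correlation $\rho$. Hence $\boldsymbol w=\boldsymbol u-\rho\boldsymbol v$ is independent of $\boldsymbol v$ and has the spherical law $\mathrm N_{k+2}(\boldsymbol 0,(1-\rho^2)\mathbf I)$.

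The coordinate of $\boldsymbol w$ along $\boldsymbol v/\|\boldsymbol v\|$ is $r\|\boldsymbol u\|-\rho\|\boldsymbol v\|$. The part of $\boldsymbol w$ orthogonal to $\boldsymbol v$ equals that of $\boldsymbol u$, and so has length $\|\boldsymbol u\|\sqrt{1-r^2}$. The ratio of these two numbers is $Y_{ij}$. Since $\boldsymbol w$ is spherical normal given $\boldsymbol v$, this ratio has the law of $Z/\sqrt{\chi^2_{k+1}}$, conditionally and hence unconditionally. Thus

$$
\Pr(|Y_{ij}|>t)\le2c_k\int_t^\infty\frac yt\,(1+y^2)^{-(k+2)/2}\,dy=\frac{2c_k}{kt}(1+t^2)^{-k/2}.
$$

Finally, $1+y^2\le e^{y^2}$ gives

$$
c_k^{-1}\ge\int_{-\infty}^\infty e^{-(k+2)y^2/2}\,dy=\sqrt{\frac{2\pi}{k+2}}\ge\frac2{\sqrt k}\qquad(k\ge4),
$$

and (A.1) follows. □

**Proof of Theorem 2.3.** Put $t=\sqrt{e^{d/n}-1}$. We claim that $\widehat J_d=J_*$ whenever $|Y_{ij}|\le t$ for all ordered pairs $i\ne j$.

If $\rho_{ij}=0$, then $|r_{ij}|/\sqrt{1-r_{ij}^2}=|Y_{ij}|\le t$, and (2.1) does not select the pair.

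If $\rho_{ij}\ne0$, then $|\rho_{ij}|>2t$ by (2.2). Since $a_{ij}a_{ji}=1$, we may order the pair so that $a_{ij}\ge1$. Then

$$
\frac{|r_{ij}|}{\sqrt{1-r_{ij}^2}}\ \ge\ \frac{a_{ij}|\rho_{ij}|}{\sqrt{1-r_{ij}^2}}-|Y_{ij}|\ \ge\ |\rho_{ij}|-t\ >\ t,
$$

and (2.1) selects the pair. The chosen order depends on the data, but the bound $|Y_{ij}|\le t$ was assumed for both orders. This proves the claim.

Now sum (A.1) over the $p(p-1)$ ordered pairs. Since $(1+t^2)^{-k/2}=e^{-\lambda/2}$ and $kt^2\ge kd/n=\lambda$, we obtain (2.3). □

## A.2. Proof of Theorem 2.1

Let $d=\log n$. Then $d/n\to0$, so A3 implies (2.2) for all large $n$. Under A1 we have $n-p\to\infty$ and $\lambda=(1-p/n)\log n\sim\log n$. Since $\ell<1/4$, Theorem 2.3 gives, for large $n$,

$$
\Pr(\widehat J_d\ne J_*)\le p^2e^{-\lambda/2}=n^{2\ell-1/2+o(1)}\to0. \qquad\square
$$

## A.3. Proof of Theorem 2.2

Let $d=\{4n/(n-p)\}\log n$, so that $\lambda=4\log n$. In both cases of A2 we have $(n-p)/\log n\to\infty$. Hence $n-p\to\infty$ and $d/n\to0$, and A3 implies (2.2) for all large $n$. Theorem 2.3 then gives

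$$
\Pr(\widehat J_d\ne J_*)\le\frac{p(p-1)}{2n^2\sqrt{\log n}}\le\frac1{2\sqrt{\log n}}\to0. \qquad\square
$$
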